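\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of Disturbance Rejection by Complementary Filters with Sublinear Gain on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rejection of velocity measurement disturbances on a connected Lie group is studied. A filter of Zlotnik and Forbes is designed to remove constant bias and harmonics of known frequency along every bounded motion. It is shown that on $SO(3)$ no increase in filter order extends this to drift or to an uncertain frequency. The lower bound covers every finite-dimensional, continuously differentiable filter whose gain grows sublinearly with the measured velocity and whose internal state at zero error is periodic (or constant) and independent of the motion. Rejection means local convergence, with an error bound proportional to the initial data, along every periodic motion, with no common speed limit. Such a filter can reject a ramp, or a sinusoid of uncertain frequency, along a given direction of the Lie algebra if and only if the closed convex hull of the adjoint orbit of that direction misses the origin. This holds for all directions exactly on nilpotent groups, and for no direction on $SO(3)$ or $SE(3)$. The linear disturbance models without decaying modes that can be rejected are classified for compact groups and $SE(3)$. The restriction on the gain is sharp, since linear growth with arbitrarily small slope suffices for ramps and uncertain frequencies on every group.
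\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{complementary} filter integrates a velocity measurement and corrects the result with a measurement of the state. On a vector space, any disturbance generated by a known linear system can be removed from the velocity measurement by adding an internal model \cite{fw}. One integrator removes a bias, two remove a drift, and an oscillator removes a vibration. If the frequency of the vibration is uncertain, it can be adapted \cite{hod,sim}.

Complementary filters have been carried over to $SO(3)$ in \cite{mhp} and to general Lie groups in \cite{ltm}, with constant bias treated in \cite{mhp,ktml}. Adaptive rejection of harmonic gyro disturbances in attitude control is considered in \cite{ps}. Zlotnik and Forbes \cite{zf} introduced filters of higher order on Lie groups, together with a disturbance observer for signals $w=C_de^{A_dt}\theta$, where $A_d$ is known and skew-symmetric. Their gains do not involve the velocity, and one design serves every bounded motion. Skew-symmetry enters through their Lyapunov function, and it excludes a drifting bias. The need to know $A_d$ excludes a rotor whose speed is uncertain. The linear theory suggests that additional filter states should remove both restrictions.

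In this paper it is shown that, on $SO(3)$, they cannot. The filters considered may be nonlinear, may have any finite order, and may use the full state measurement. No gradient structure or passivity is assumed. There are two requirements. First, the filter has a \emph{locked state}, that is, a constant or periodic internal state that gives zero error for the nominal disturbance along every motion. Second, its gain grows sublinearly with the measured velocity. Local convergence, with an error bound proportional to the initial data, is requested along each periodic motion. The rate and the region of attraction may depend on the motion in any way.

The main contribution is the determination of what such filters can reject. Theorem~\ref{thm:direction} settles ramps and uncertain frequencies along one direction on every connected Lie group. Theorem~\ref{thm:linear} classifies linear disturbance models on a class of groups that includes the compact groups and $SE(3)$. On $SO(3)$ the answer is precisely the constant and harmonic signals of \cite{zf}. Theorem~\ref{thm:gain} shows that a gain of linear growth removes the obstruction. Two corollaries show that including a forbidden internal model causes instability, and that a filter stable along all periodic motions cannot have a notch of second order along all of them, unless the group is nilpotent.

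The closest earlier results concern the system $\dot x=Ax+\alpha(t)Bu$ with a persistently exciting scalar $\alpha$. A neutrally stable $A$ is stabilized by a static gain that is independent of the level of excitation, whereas the gains found for chains of integrators depend on that level \cite{ccls,cs}. Here the coefficient of the disturbance is known and invertible at every instant, and all dynamic compensators in the class must be excluded. The proof uses the known boundedness of irreducible matrix semigroups of spectral radius at most one \cite{bar,or}, which also underlies the study of marginal instability of switched systems in \cite{cms}. The new step is to show that an unbounded disturbance remains unbounded within a single irreducible part of the closed loop, however the filter is built.

Other negative results have different causes. The failure of input-to-state stability in \cite{bt} concerns one filter and large errors. In \cite{zz}, robust regulation of a time-varying plant fails because no finite-dimensional linear internal model exists. In the present problem a small internal model exists, but it cannot be stabilized.

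Notation is fixed in Sec.~\ref{sec:prelim}. The filters and their error dynamics are described in Sec.~\ref{sec:filter}, and the results are given in Sec.~\ref{sec:results}. Sec.~\ref{sec:example} contains an attitude estimation example, and Sec.~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Mathematical Preliminaries and Notation}\label{sec:prelim}

Let $G$ be a connected Lie group with identity $I$ and Lie algebra $\g$. Translations of tangent vectors are written as products, and $\mathbf 1$ is an identity matrix. An inner product on $\g$ is fixed, and $d$ is the associated right invariant distance on $G$. Since $G$ is connected, the ideals of $\g$ are the subspaces invariant under every $\Ad_X$. The lower central series $\g\supset[\g,\g]\supset[\g,[\g,\g]]\supset\cdots$ stabilizes at an ideal $\g^\infty$, and $G$ is nilpotent when $\g^\infty=0$. A signal is \emph{bounded modulo} an ideal $\mathfrak a$ if its image in $\g/\mathfrak a$ is bounded for $t\ge0$.

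A \emph{motion} is a smooth curve $X:\R\to G$, with velocity $v$ given by $\dot X=Xv$. It is \emph{bounded} if $X$ stays in a compact set and $v$ is bounded. Periodic motions, which include rest, are bounded.

\begin{definition}[Maskable subspace]
A subspace $U\subset\g$ is \emph{maskable} if there are finite convex combinations $\Psi=\sum_j\alpha_j\Ad_{X_j}$ for which $\|\Psi|_U\|$ is arbitrarily small. A vector $b$ is maskable if its span is, that is, if $0$ lies in the closed convex hull of $\{\Ad_Xb:X\in G\}$.
\end{definition}

A disturbance with values in a maskable subspace is nearly averaged out when the body moves rapidly among the points $X_j$.

\begin{lemma}\label{lem:mask}
The following statements hold:
\begin{enumerate}[(i)]
\item $\g$ is maskable for $SO(3)$ and $SE(3)$, and $\g^\infty$ is maskable for every compact $G$;
\item a nonzero maskable vector exists if and only if $G$ is not nilpotent;
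\item if $b$ is not maskable, then some linear functional $\ell$ satisfies $\ell(\Ad_Xb)\ge1$ for all $X\in G$.
\end{enumerate}
\end{lemma}

\emph{Proof} The four diagonal rotation matrices sum to zero. A rotation $R$ acts on $\mathfrak{so}(3)$ as $R$ and on $\mathfrak{se}(3)$ as $\mathrm{diag}(R,R)$. For compact $G$, the Haar average of $\Ad$ is the projection onto the center along $[\g,\g]$. This proves (i).

If $G$ is not nilpotent, Engel's theorem gives $a\in\g$ such that $\ad_a$ has an eigenvalue $\lambda\ne0$. Choose a complex eigenvector $c$ with $b=\mathrm{Re}\,c\neq0$. Then $\Ad_{\exp(sa)}b=\mathrm{Re}(e^{\lambda s}c)$. If $\mathrm{Re}\,\lambda\ne0$, this tends to zero in one direction of $s$. Otherwise it equals $-b$ at $s=\pi/|\lambda|$. In both cases $b$ is maskable. If $G$ is nilpotent and $b\ne0$, let $\mathfrak a$ be the first term of the lower central series that does not contain $b$. The orbit of $b$ lies in the closed affine space $b+\mathfrak a$, which misses the origin. This proves (ii).

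Item (iii) is the separation theorem for closed convex sets. $\Box$

Both kinds of vector can occur in one group. On $SL(2,\R)$, take $b=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\ell(a)=(a_{21}-a_{12})/2$. Then $\ell(\Ad_Xb)=\|X\|_F^2/2\ge1$, so $b$ is not maskable, although the group is not nilpotent.

\section{Nonlinear Complementary Filters}\label{sec:filter}

\subsection{Disturbance Families}

The velocity is measured as $v_y=v+w$, where
\begin{equation}\label{eq:family}
 w=h(t,\theta),\qquad \dot\theta=A\theta,\qquad\theta\in\R^q,
\end{equation}
and $\theta(0)$ is small and unknown. Write $w^*(t)=h(t,0)$ for the nominal disturbance, and let $D(t)=\partial_\theta h(t,0)$. Two kinds of family are considered.

A \emph{linear family} has $A=A_d$ and $h=C_d\theta$, where $(A_d,C_d)$ is observable and $A_d$ has no eigenvalue with negative real part. Here $w^*=0$. An example is the \emph{ramp} $w=(c_0+c_1t)b$ along $b\in\g$, with $c_0$ and $c_1$ unknown.

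The \emph{uncertain tone} along $b\ne0$, with nominal frequency $\omega>0$, has
\begin{equation}\label{eq:tone}
\begin{gathered}
 h=(1+\theta_1)\cos(\omega t+\theta_2)\,b,\\
 \dot\theta_1=0,\qquad\dot\theta_2=\theta_3,\qquad\dot\theta_3=0.
\end{gathered}
\end{equation}
Each member of this family is a bounded sinusoid of frequency $\omega+\theta_3$.

\subsection{Observer Class}

Consider observers of the form
\begin{subequations}\label{eq:filter}
\begin{align}
 \dot{\hat X}&=\hat Xv_y-u(\hat X,X,z,v_y)\hat X,\\
 \dot z&=F(\hat X,X,z,v_y),
\end{align}
\end{subequations}
where $z\in\R^{n_f}$, the order $n_f$ is arbitrary, and $u$ and $F$ are of class $C^1$. The estimation error is $\tilde X=\hat XX^{-1}$.

\begin{definition}[Filter and gain]\label{def:filter}
A \emph{filter} for \eqref{eq:family} is a system \eqref{eq:filter} together with a $C^1$ curve $z^*$, the \emph{locked state}, that shares a period $P>0$ with $w^*$ and satisfies
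\begin{equation}\label{eq:lock}
\begin{aligned}
 u(X,X,z^*(t),v_y)&=\Ad_Xw^*(t),\\
 F(X,X,z^*(t),v_y)&=\dot z^*(t)
\end{aligned}
\end{equation}
for all $t$, $X$, and $v_y$. Its \emph{gain} $K(t,X,v_y)$ is the Jacobian of
\[
 (x,z)\mapsto(u,F)(\exp(x)X,X,z,v_y)
\]
at $(0,z^*(t))$. The gain is \emph{sublinear} if $\|K\|/\|v_y\|\to0$ as $\|v_y\|\to\infty$, uniformly in $t$ and for $X$ in compact sets. The filter has \emph{fixed gain} if $u$ and $F$ do not depend on $v_y$.
\end{definition}

Equation \eqref{eq:lock} says that $(\hat X,z)=(X,z^*)$ is a solution along every motion when $w=w^*$. A fixed gain may depend on $X$, and it is sublinear. The observers of \cite{zf} have fixed gain, with $z=(\mathbf x_f,\hat{\mathbf x}_d)$ and $z^*=0$, for any linear filter $\mathbf H(s)$. This remains true if further linear filters act on the innovation in the body frame or the reference frame. Observers whose states retain a memory of the motion at zero error, such as Riccati gains or filtered regressors, have no locked state and are not covered.

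\begin{definition}[Rejection]\label{def:reject}
A filter \emph{rejects} \eqref{eq:family} along a motion if there are $\delta>0$ and a function $\beta$, with $\beta(t)\to0$ as $t\to\infty$, such that
\[
 d(\tilde X(t),I)\le\beta(t)\,r,\qquad t\ge0,
\]
whenever
\[
 r=d(\tilde X(0),I)+\|z(0)-z^*(0)\|+\|\theta(0)\|\le\delta .
\]
The rejection is \emph{exponential} if $\beta(t)=ce^{-\lambda t}$ with $\lambda>0$.
\end{definition}

Both $\delta$ and $\beta$ may depend on the motion. Convergence of $z$ is not required.

\subsection{Error Dynamics}

\begin{proposition}\label{prop:lin}
Consider a filter with sublinear gain. In the coordinates $\tilde X=\exp x$ and $\zeta=(x,z-z^*)$, its linearization about $\zeta=0$, $\theta=0$ is
\begin{equation}\label{eq:lin}
\begin{gathered}
 \dot\zeta=M(t,X,v)\zeta+B\,\Ad_XD(t)\theta,\\
 \dot\theta=A\theta,\qquad x=C\zeta,
\end{gathered}
\end{equation}
where $CB=\mathbf 1$ and $M$ is continuous, $P$-periodic in $t$, and sublinear in $v$. If the filter rejects \eqref{eq:family} along a motion, then $x(t)\to0$ for every solution of \eqref{eq:lin} along that motion.
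\end{proposition}

\emph{Proof} Differentiation of $\tilde X$ gives $\dot{\tilde X}=(\Ad_{\hat X}w-u)\tilde X$. By \eqref{eq:lock}, the factor in parentheses vanishes on the locked solution, as do the derivatives of $u$ and $F$ with respect to $v_y$. Let $K_u$ and $K_F$ be the block rows of $K(t,X,v+w^*(t))$. The two components of the linearized equation for $\zeta$ then have right-hand sides
\[
 [x,\Ad_Xw^*]-K_u\zeta+\Ad_XD\theta\qquad\text{and}\qquad K_F\zeta .
\]
This is \eqref{eq:lin} with $C=B^\trans=[\,\mathbf 1\ \ 0\,]$.

For fixed $t$, solutions are $C^1$ in the initial data. Scale those data by $\epsilon$ in Definition~\ref{def:reject}, divide by $\epsilon$, and let $\epsilon\to0$. The output of \eqref{eq:lin} is then bounded by a constant multiple of $\beta(t)$. $\Box$

All of the lower bounds follow from the next proposition. A \emph{$P$-motion} is a motion having a period that is an integer multiple of $P$.

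\begin{proposition}\label{prop:key}
Consider any system \eqref{eq:lin} with $M$, $B$, and $C$ having the properties in Proposition~\ref{prop:lin}. Let $D$ be continuous and $P$-periodic, and let $A$ have no eigenvalue with negative real part. Suppose that the span $U$ of the ranges of the maps $D(t)$ is nonzero and maskable. Assume one of the following:
\begin{enumerate}[(a)]
\item $x(t)\to0$ for every solution along every $P$-motion;
\item there is a $P$-periodic matrix $\Pi(t)$, with $C\Pi=0$, such that $\zeta=\Pi(t)\theta(t)$ is a solution for every $\theta(0)$ and every motion. Moreover, the Floquet multipliers of $\dot\zeta=M\zeta$ lie in the closed unit disk for every $P$-motion, and in the open disk for at least one.
\end{enumerate}
Then there are a time $t_0$ and an ideal $\mathfrak a\not\supset\range D(t_0)$ such that, for every $\theta$, the sequence
\begin{equation}\label{eq:samples}
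 D(t_0)e^{kPA}\theta,\qquad k=0,1,2,\ldots,
\end{equation}
is bounded modulo $\mathfrak a$. If $D$ is constant, every signal $De^{tA}\theta$ is bounded modulo $\mathfrak a$.
\end{proposition}

\emph{Proof} See Appendix~\ref{app:key}.

Hypotheses (a) and (b) are preserved when $\theta$ is restricted to an $A$-invariant subspace.

\section{Limits of Disturbance Rejection}\label{sec:results}

\subsection{Drift and Uncertain Frequency}

\begin{theorem}\label{thm:direction}
Let $G$ be a connected Lie group and let $0\ne b\in\g$. Consider either an uncertain tone along $b$, or a linear family with $\range C_d=\R b$ that contains an unbounded signal. The following statements are equivalent:
\begin{enumerate}[(i)]
\item some filter with sublinear gain rejects the family along every periodic motion;
\item $b$ is not maskable;
\item some filter with fixed gain rejects the family exponentially along every bounded motion.
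\end{enumerate}
These statements hold for every $b\ne0$ if and only if $G$ is nilpotent. On $SO(3)$ and $SE(3)$ they hold for no $b\neq0$.
\end{theorem}

\emph{Proof} Suppose that (i) holds and that $b$ is maskable. By Proposition~\ref{prop:lin}, hypothesis (a) of Proposition~\ref{prop:key} holds.

For the linear family, the resulting ideal $\mathfrak a$ does not contain $b$. A scalar multiple of $b$ that is bounded modulo $\mathfrak a$ is therefore bounded, which is a contradiction.

For the tone, restrict to $\theta_1=0$. Then $D(t)\theta=-\theta_2\sin(\omega t)b$, and \eqref{eq:samples} is
\[
 -(\theta_2+kP\theta_3)\sin(\omega t_0)\,b .
\]
Since $\sin(\omega t_0)b\notin\mathfrak a$, this is unbounded modulo $\mathfrak a$ when $\theta_3\ne0$, again a contradiction. Thus (i) implies (ii).

That (ii) implies (iii) is shown in Appendix~\ref{app:gain}, and (iii) implies (i) by definition. The last assertions follow from Lemma~\ref{lem:mask}. $\Box$

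The interval of frequency uncertainty in Theorem~\ref{thm:direction} may be arbitrarily short, and it may shrink with the motion.

\subsection{General Linear Families}

\begin{theorem}\label{thm:linear}
Suppose that $\g^\infty$ is maskable, as it is for compact groups, nilpotent groups, and $SE(3)$. For a linear family, the following statements are equivalent:
\begin{enumerate}[(i)]
\item some filter with sublinear gain rejects the family along every periodic motion;
\item there are ideals $\g=\g_0\supset\g_1\supset\cdots\supset\g_m=0$ such that, for each $k<m$, either $[\g,\g_k]\subset\g_{k+1}$, or every signal of the family with values in $\g_k$ is bounded modulo $\g_{k+1}$;
\item some filter with fixed gain rejects the family exponentially along every bounded motion.
\end{enumerate}
\end{theorem}

\emph{Proof} Assume (i). Begin the chain with the lower central series, down to $\g^\infty$. Suppose that a nonzero ideal $\g_k\subset\g^\infty$ has been reached, and define the $A_d$-invariant subspace
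\begin{equation}\label{eq:Theta}
 \Theta_k=\{\theta: C_de^{A_dt}\theta\in\g_k\ \text{for all }t\}.
\end{equation}
If $\Theta_k=0$, take $\g_{k+1}=0$. Otherwise $C_d\Theta_k$ is nonzero by observability, and it is maskable. Proposition~\ref{prop:key}, applied on $\Theta_k$, gives an ideal $\mathfrak a\not\supset\g_k$ modulo which the signals from $\Theta_k$ are bounded. Take $\g_{k+1}=\g_k\cap\mathfrak a$. These signals are bounded modulo $\g_{k+1}$, because $\g_k/\g_{k+1}$ embeds in $\g/\mathfrak a$. The dimension has decreased, so the process ends, and (ii) follows.

That (ii) implies (iii), on any connected $G$, is shown in Appendix~\ref{app:chain}. Finally, (iii) implies (i) by definition. $\Box$

The algebra $\mathfrak{so}(3)$ is simple. On $SO(3)$, item (ii) therefore says that all signals are bounded, which means that $A_d$ is similar to a skew-symmetric matrix. Hence the assumption made in \cite{zf} is necessary for every filter with sublinear gain. The only nontrivial ideal of $\mathfrak{se}(3)$ consists of the translations. On $SE(3)$, item (ii) says that the angular part of every signal is bounded and that every signal with zero angular part is bounded.

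\subsection{Sharpness of the Gain Restriction}

\begin{theorem}\label{thm:gain}
Let $G$ be a connected Lie group and let $\epsilon>0$. Consider an uncertain tone, or a linear family for which the eigenvalues of $A_d$ lie on the imaginary axis. There is a filter of order $q$ that rejects the family exponentially along every bounded motion and satisfies
\[
 \|K(t,X,v_y)-K(t,X,0)\|\le\epsilon\,\|\Ad_X^{-1}\|\,\|v_y\| .
\]
\end{theorem}

\emph{Proof} See Appendix~\ref{app:gain}.

Thus, for a ramp or an uncertain tone on $SO(3)$, a gain of size $o(\|v_y\|)$ never suffices. A gain of size $c_\epsilon+\epsilon\|v_y\|$ suffices for every $\epsilon>0$ and a suitable constant $c_\epsilon$.

\subsection{Consequences for Observer Design}

A filter has an \emph{internal model} of \eqref{eq:family} if there is a $C^1$ map $\pi(t,\theta)$, $P$-periodic in $t$ and with $\pi(t,0)=z^*(t)$, such that $(\hat X,z)=(X,\pi(t,\theta(t)))$ is a solution for every motion and every member of the family.

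\begin{corollary}[Instability]\label{cor:unstable}
Consider a family for which item (ii) of Theorem~\ref{thm:direction} or Theorem~\ref{thm:linear} fails. Let a filter have sublinear gain and an internal model of the family, and let $\dot\zeta=M\zeta$ be exponentially stable at rest. Then along some periodic motion $\dot\zeta=M\zeta$ has a Floquet multiplier of modulus greater than one.
\end{corollary}

\emph{Proof} Otherwise hypothesis (b) of Proposition~\ref{prop:key} holds with $\Pi(t)\theta=(0,\partial_\theta\pi(t,0)\theta)$. The arguments above, with (b) in place of (a), then give item (ii). $\Box$

In this situation the locked solution is unstable even when the disturbance equals its nominal value.

The lower bound also restricts frequency responses. Let $w^*=0$ and let $z^*$ be constant, so that $M$ does not depend explicitly on $t$. If $\dot\zeta=M\zeta$ is exponentially stable along a periodic motion, the linearized steady-state error caused by $w=be^{i\omega t}$ has the form $x=e^{i\omega t}\Gamma(t,\omega)$, with $\Gamma$ periodic in $t$.

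\begin{corollary}[Notch order]\label{cor:notch}
Suppose that such a filter has sublinear gain and that $\dot\zeta=M\zeta$ is exponentially stable along every periodic motion. Let $b\ne0$ be maskable and let $\omega_0\in\R$. Then there are a periodic motion $X$ and $c>0$ such that
\begin{equation}\label{eq:notch}
 \max_t\|\Gamma(t,\omega)\|\ge c\,|\omega-\omega_0|
\end{equation}
for $\omega$ near $\omega_0$. If the gain is fixed, a bound of this form holds along $X(\kappa t)$ for all $\kappa$ outside a discrete subset of $(0,\infty)$, and hence along arbitrarily slow motions.
\end{corollary}

\emph{Proof} One has $\Gamma=Cy$, where $y$ is the unique periodic solution of
\[
 \dot y=(M-i\omega\mathbf 1)y+B\,\Ad_Xb .
\]
This solution is analytic in $\omega$. Suppose that $\Gamma(\cdot,\omega_0)$ and $\partial_\omega\Gamma(\cdot,\omega_0)$ vanish along every periodic motion. Differentiating $e^{i\omega t}y$ in $\omega$ and using stability shows that all responses $x$ to $be^{i\omega_0t}$ and $tbe^{i\omega_0t}$ tend to zero. The real and imaginary parts of these signals span a linear family along $b$ with unbounded members. This contradicts Proposition~\ref{prop:key}. Hence, for some motion and some $t_1$, either $\Gamma(t_1,\omega_0)$ or $\partial_\omega\Gamma(t_1,\omega_0)$ is nonzero, which gives \eqref{eq:notch}.

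For fixed gain, the equation along $X(\kappa t)$, written in the time $\tau=\kappa t$, is the same equation with its right-hand side divided by $\kappa$. Its periodic solution is analytic in $(\kappa,\omega)\in(0,\infty)\times\R$. The nonzero quantity just found therefore vanishes only at isolated values of $\kappa$. $\Box$

An internal model at $\omega_0$ gives $\Gamma=O(|\omega-\omega_0|)$, so the order in \eqref{eq:notch} is attained. On a vector space, repeating the internal model gives a notch of any order.

\section{Attitude Estimation Example}\label{sec:example}

Let $G=SO(3)$ and identify $\g$ with $\R^3$, so that $\Ad_R=R$. The gyro disturbance is $w=b_0$, where $\dot b_0=b_1$ and $\dot b_1=0$. Two filters with fixed gain are described by their linearized errors $x$, $\tilde b_0$, and $\tilde b_1$.

\subsubsection*{Case 1 (an added integrator)}
The direct extension of the bias observer, with all poles at $-a<0$ at rest, gives
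\begin{gather*}
 \dot x=R\tilde b_0-3ax,\qquad
 \dot{\tilde b}_0=\tilde b_1-3a^2R^\trans x,\\
 \dot{\tilde b}_1=-a^3R^\trans x .
\end{gather*}
Let the body spin at a constant rate $\Omega>0$. In the body frame, with the plane normal to the spin axis identified with $\mathbb C$, the characteristic polynomial is
\[
 (s+a)^3+i\Omega s^2 .
\]
It has an imaginary root only when $\Omega=8a/\sqrt3$. For large $\Omega$ it has a root asymptotic to $e^{i\pi/4}(a^3/\Omega)^{1/2}$. The filter is therefore unstable for all $\Omega>8a/\sqrt3$. For $a=0.1$ (rad/s), the threshold is about $0.46$ (rad/s).

\subsubsection*{Case 2 (a higher-order repair)}
One additional filter state removes this instability. Consider
\begin{align*}
 \dot x&=R\tilde b_0-2x, & \dot x_f&=x-2x_f,\\
 \dot{\tilde b}_0&=\tilde b_1-2R^\trans x, & \dot{\tilde b}_1&=-R^\trans x_f .
\end{align*}
The characteristic polynomial is now $(s^2+(2+i\Omega)s+1)^2$ in the plane, and the same polynomial with $\Omega=0$ on the axis. Its roots satisfy $\mathrm{Re}(s+1/s)=-2$, so $\mathrm{Re}\,s<0$. The filter is exponentially stable at every constant angular velocity.

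Corollary~\ref{cor:unstable} nevertheless gives an unstable periodic motion, and one can be exhibited. Let the body rest at $R=\mathbf 1$ for three time units, then spin about a fixed axis at rate $\Omega\in(2\pi/T)\mathbb Z$ for a time $T$, and repeat. As $\Omega\to\infty$, the terms containing $R$ average to zero in the plane during the spin. The transition matrix of that phase tends to
\[
 \mathrm{diag}\left(e^{-2T}\begin{bmatrix}1&0\\T&1\end{bmatrix},\ \begin{bmatrix}1&T\\0&1\end{bmatrix}\right).
\]
After a rest of duration $t$, the transition entry from $\tilde b_0$ to $\tilde b_1$ is $-t^3e^{-t}/6$, and the diagonal entries for $\tilde b_0$ and $\tilde b_1$ sum to $2(1+t)e^{-t}$. The limiting $4\times4$ monodromy matrix thus has trace
\[
 e^{-3}\left(8-\tfrac92T\right)+O(Te^{-2T}).
\]
For large $T$, and then large $\Omega$, the trace has modulus greater than four, so some multiplier has modulus greater than one. This persists when the changes of velocity are smoothed. At rest, a bias error is converted into a drift error. During the spin, that drift error accumulates without being seen. An analysis at constant velocities does not detect this mechanism.

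\section{Conclusion}\label{sec:conclusion}

The velocity disturbances that can be rejected along all periodic motions, by filters with a locked state and sublinear gain, have been studied. On $SO(3)$, the constant and harmonic models of \cite{zf} are the only linear families that can be rejected, and the frequency of a harmonic cannot be left uncertain. An obstruction of this kind occurs on every connected Lie group that is not nilpotent. A finite-dimensional design that goes further must use gains that are not sublinear, use an internal state that is not locked, restrict the motions, or accept a weaker form of convergence than Definition~\ref{def:reject}. The first option always succeeds for ramps and uncertain tones. The classification of linear families with several directions remains open when $\g^\infty$ is not maskable, as on $SL(2,\R)$.

\appendices

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

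Write \eqref{eq:lin} as $\dot\xi=\mathcal M(t,X,v)\xi$ on the space $E$ of pairs $\xi=(\zeta,\theta)$. With $J\theta=(0,\theta)$ and $\mathcal Ba=(Ba,0)$,
\begin{equation}\label{eq:intertwine}
 \mathcal M(t,X,v)J=JA+\mathcal B\,\Ad_XD(t).
\end{equation}
A \emph{schedule} of length $T=kP$, where $k$ is a positive integer, is a finite sum
\[
 \mathcal N(t)=\sum_j\alpha_j(t)\,\mathcal M(t,X_j(t),v_j(t)),\qquad 0\le t\le T .
\]
Here $\alpha_j\ge0$, $\sum_j\alpha_j=1$, and $\alpha_j$, $X_j$, and $v_j$ are continuous except for finitely many jumps. No relation between $X_j$ and $v_j$ is imposed. Every $P$-motion defines a schedule. Schedules can be concatenated, and those of a given length form a convex set.

Let $\Phi(t,s)$ denote the transition matrix of a schedule. The monodromy matrices $\Phi(T,0)$ of all schedules form a semigroup $\mathcal S$ of invertible matrices. Two lemmas are needed. The first is a chattering argument, and it is the only place where sublinearity is used.

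\begin{lemma}\label{lem:realize}
For every schedule of length $T$ there is a sequence of $T$-periodic motions whose transition matrices $\Phi_l(t,0)$ converge to $\Phi(t,0)$ uniformly on $[0,T]$.
\end{lemma}

\emph{Proof} It suffices to find motions whose coefficients $\mathcal N_l$ are bounded in $L^1$ and for which $\Delta_l(t)=\int_0^t(\mathcal N_l-\mathcal N)$ tends to zero uniformly. Indeed, integration by parts gives
\[
 \Phi_l-\Phi=\int_0^t\mathcal N_l(\Phi_l-\Phi)+\Delta_l\Phi-\int_0^t\Delta_l\mathcal N\Phi ,
\]
and Gronwall's inequality applies.

Partition $[0,T]$ into short intervals, with all jumps among the endpoints, and freeze $\alpha_j$, $X_j$, and $v_j$ on each interval. Divide each interval in the proportions $\alpha_j$. On the $j$th part, starting at time $t'$, follow the arc $X_j\exp((t-t')v_j)$, whose velocity is $v_j$. The resulting coefficients are uniformly bounded. By uniform continuity, their primitives converge uniformly to that of $\mathcal N$ as the mesh tends to zero.

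Fix the mesh and extend this curve periodically. It has finitely many junctions per period. At a junction $t_1$, let $(X_-,v_-)$ and $(X_+,v_+)$ be the one-sided limits. Since $G$ is connected, there are smooth curves $\gamma:[-1,1]\to G$ and $\nu:[-1,1]\to\g$ that equal $X_\pm$ and $v_\pm$ near $\pm1$. For $|t-t_1|\le\delta$, replace the curve by
\[
 \gamma(\tau)\exp(\delta\tau\,\nu(\tau)),\qquad\tau=(t-t_1)/\delta .
\]
For small $\delta$ this gives a smooth periodic motion. On each window it stays in a compact set independent of $\delta$ and has speed $O(1/\delta)$. By continuity and sublinearity, the integral of $\|\mathcal M\|$ over the window is $2\delta\cdot o(1/\delta)$. The change of coefficient is therefore arbitrarily small in $L^1$. $\Box$

The second lemma is known \cite{bar,or}. A proof is included because the semigroup here is real and need not have a bounded generating set.

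\begin{lemma}\label{lem:bounded}
Let a semigroup of linear maps of a finite-dimensional real space have no nontrivial common invariant subspace. If every element has spectral radius at most one, then the semigroup is bounded.
\end{lemma}

\emph{Proof} Let $\mathcal R$ be the algebra spanned by the semigroup and the identity. If the semigroup is unbounded, there are elements $S_l$ with $\|S_l\|\to\infty$ and $S_l/\|S_l\|\to N\ne0$, where $N\in\mathcal R$. Traces are bounded on the semigroup, so $\tr(YN)=0$ for all $Y\in\mathcal R$. All positive powers of $YN$ then have zero trace, so $YN$ is nilpotent. Choose $\xi$ with $N\xi\ne0$. The invariant subspace $\mathcal RN\xi$ is the whole space, so $YN\xi=\xi$ for some $Y\in\mathcal R$. This contradicts nilpotency. $\Box$

The proof of Proposition~\ref{prop:key} has four steps. A subspace of $E$ is called invariant if it is invariant under $\mathcal S$.

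\emph{Step 1 (spectral radii).} It will be shown that there is an invariant subspace $E_0$ with the following properties:
\begin{enumerate}[(P1)]
\item initial states in $E_0$ give $x\equiv0$ along every schedule;
\item on $E/E_0$, every element of $\mathcal S$ has spectral radius at most one;
\item on $E/E_0$, the monodromy matrix of some $P$-motion has spectral radius less than one.
\end{enumerate}

Under (b), take $E_0=\{(\Pi(0)\theta,\theta)\}$. It is preserved by the monodromy matrix of each $P$-motion and gives zero output along it. The induced map on $E/E_0$ is the monodromy matrix of $\dot\zeta=M\zeta$. Lemma~\ref{lem:realize} and continuity of the spectral radius extend invariance, (P1), and (P2) to all schedules, and (P3) is assumed.

Under (a), let $E_0$ consist of all initial states that give $x\equiv0$ along every schedule. It is invariant, by concatenation. Call a schedule \emph{revealing} if the quadratic form $\xi(0)\mapsto\int_0^T\|x\|^2dt$ is positive definite on $E/E_0$.

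A revealing schedule exists. Indeed, suppose that some $\xi\notin E_0$ gives zero output along a schedule with monodromy matrix $S$. Since $S$ is invertible and $SE_0=E_0$, one has $S\xi\notin E_0$. Append a schedule along which $S\xi$ gives a nonzero output. This strictly reduces the space of states with zero output, so finitely many such steps suffice.

Along a revealing $P$-motion with monodromy matrix $S$, hypothesis (a) gives $\int_{jT}^{(j+1)T}\|x\|^2dt\to0$. Hence $S^j\to0$ on $E/E_0$. By Lemma~\ref{lem:realize}, every revealing schedule is approximated by $P$-motions, which are eventually revealing. This proves (P3), and it proves (P2) for revealing schedules.

Now let $\mathcal N$ be any schedule and let $\mathcal N_0$ be revealing. Repeat each of them until their lengths agree, which replaces the monodromy matrix of $\mathcal N$ by a power. For $(1-\lambda)\mathcal N+\lambda\mathcal N_0$, the determinant of the above quadratic form on a fixed complement of $E_0$ is analytic in $\lambda$ and nonzero at $\lambda=1$. This schedule is therefore revealing for all small $\lambda>0$. Letting $\lambda\to0$ proves (P2).

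\emph{Step 2 (an irreducible part).} For an invariant subspace $E'$ and $t\ge0$, put $E'(t)=\Phi(t,0)E'$. This does not depend on the schedule. To see this, extend two schedules from time $t$ to a multiple of $P$ by the same tail. The transition matrix of the tail is invertible and maps both images onto $E'$. It follows that $E'(t)$ is $P$-periodic and that $\Phi(t,s)E'(s)=E'(t)$ for every schedule.

For a schedule, let $\Psi(s)=\sum_j\alpha_j(s)\Ad_{X_j(s)}$. By \eqref{eq:intertwine},
\begin{equation}\label{eq:duhamel}
 \frac{\partial}{\partial s}\big[\Phi(t,s)Je^{sA}\big]=-\Phi(t,s)\mathcal B\Psi(s)D(s)e^{sA}.
\end{equation}
Suppose that $Je^{sA}\theta\in E'(s)$ for all $s\ge0$. For the schedule $\mathcal M(\cdot,X,0)$, the curve $\Phi(0,s)Je^{sA}\theta$ then lies in $E'$, and so does its derivative. Therefore
\begin{equation}\label{eq:derivative}
 \mathcal B\,\Ad_XD(s)e^{sA}\theta\in E'(s)\quad\text{for all }X\in G,\ s\ge0 .
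\end{equation}

Let $E_1$ be the smallest invariant subspace that contains $E_0$ and satisfies $\range J\subset E_1(t)$ for all $t\geq0$. Then $E_1\ne E_0$. Otherwise, by (P1), every solution at rest with $\zeta(0)=0$ has $x\equiv0$. Since $CB=\mathbf 1$, this gives $\Ad_XD\theta=-CM\zeta$, and thus $\dot\zeta=(\mathbf 1-BC)M\zeta$. Hence $\zeta\equiv0$ and $D\theta\equiv0$, contrary to $U\ne0$.

Choose a maximal invariant subspace $E_2$ with $E_0\subset E_2\subsetneq E_1$. By (P2) and Lemma~\ref{lem:bounded}, $\mathcal S$ is bounded on $E_1/E_2$. Let $|\xi|_t$ be the distance from $\xi$ to $E_2(t)$. Then there is a constant $c$, independent of the schedule, such that
\begin{equation}\label{eq:uniform}
 |\Phi(t,s)\xi|_t\le c\,|\xi|_s,\qquad\xi\in E_1(s),\quad0\le s\le t .
\end{equation}
Indeed, extend the part of the schedule on $[s,t]$ to neighboring multiples of $P$ by $\mathcal M(\cdot,I,0)$. This expresses $\Phi(t,s)$ as an element of $\mathcal S$ multiplied on each side by the inverse transition matrix of an added piece. These two factors have uniformly bounded norms and respect the families $E_1(\cdot)$ and $E_2(\cdot)$.

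\emph{Step 3 (masking).} Take a schedule $\sum_j\alpha_j\mathcal M(t,X_j,0)$ with constant $\alpha_j$ and $X_j$. Integration of \eqref{eq:duhamel} gives
\[
 Je^{tA}\theta=\Phi(t,0)J\theta-\int_0^t\Phi(t,s)\mathcal B\Psi D(s)e^{sA}\theta\,ds .
\]
By \eqref{eq:derivative} with $E'=E_1$, the vector $\mathcal B\Psi D(s)e^{sA}\theta$ lies in $E_1(s)$. Hence \eqref{eq:uniform} yields
\[
 |Je^{tA}\theta|_t\le c\|\theta\|+c\|\mathcal B\|\,\|\Psi|_U\|\int_0^t\|D(s)e^{sA}\theta\|\,ds .
\]
The left-hand side does not depend on $\Psi$, and $U$ is maskable. Therefore
\[
 p(\theta)=\sup_{t\ge0}|Je^{tA}\theta|_t\le c\|\theta\| .
\]
Thus $p$ is a finite seminorm, and periodicity gives $p(e^{PA}\theta)\le p(\theta)$.

\emph{Step 4 (the ideal).} The subspace
\[
 \mathfrak a(t)=\{a\in\g:\mathcal B\,\Ad_Xa\in E_2(t)\text{ for all }X\in G\}
\]
is invariant under $\Ad$, so it is an ideal.

Suppose that $\range D(t)\subset\mathfrak a(t)$ for every $t\ge0$. Then \eqref{eq:duhamel} shows that $\Phi(t,s)J$ and $Je^{(t-s)A}$ agree modulo $E_2(t)$ for every schedule. By minimality of $E_1$, there is a time $s$ at which $J$ induces a nonzero map $\bar J$ into $E_1(s)/E_2(s)$. Take the motion in (P3), with period $T$, and let $\bar S$ be the map induced by $\Phi(s+T,s)$ on this quotient. Then
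\[
 \bar S\bar J=\bar Je^{TA}.
\]
The map $\bar S$ is conjugate to the monodromy matrix on $E_1/E_2$, so its eigenvalues have modulus less than one. Those of $e^{TA}$ have modulus at least one. The spectra are disjoint, so $\bar J=0$, a contradiction.

Hence there is a time $t_0$ for which $\mathfrak a=\mathfrak a(t_0)$ does not contain $\range D(t_0)$. If $p(\theta)=0$, then \eqref{eq:derivative} with $E'=E_2$ gives $D(t_0)e^{t_0A}\theta\in\mathfrak a$. In finite dimensions, a linear map that vanishes on the kernel of a seminorm is bounded by a multiple of that seminorm. Consequently, for some $c'$ and all $k\ge0$,
\[
 \|D(t_0)e^{t_0A}e^{kPA}\theta\|_{\g/\mathfrak a}\le c'p(e^{kPA}\theta)\le c'p(\theta).
\]
Since $e^{t_0A}$ is invertible, \eqref{eq:samples} is bounded modulo $\mathfrak a$, uniformly for $\theta$ in bounded sets. If $D$ is constant, apply this to $e^{sA}\theta$, $0\le s\le P$, to obtain the last assertion. $\Box$

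\section{Constructions for Theorems \ref{thm:direction} and \ref{thm:gain}}\label{app:gain}

Let $e=e(\tilde X)\in\g$ be smooth, with $e(\exp x)=x+O(\|x\|^2)$. One choice is the gradient innovation of \cite{zf} multiplied by the inverse of the Hessian at $I$. The filters in this appendix and the next use $X$ only through $e$, so they apply to the partial measurements of \cite{zf}. The construction combines the classical reduced-order observer with a Gramian metric of the kind used in \cite{sp}.

Write the family as $\dot\chi=\sigma(\chi)$, $w=C_d\chi$, with nominal solution $\chi^*$. For a linear family, $\sigma(\chi)=A_d\chi$ and $\chi^*=0$. For the tone,
\begin{gather*}
 \sigma(\chi)=(-\chi_3\chi_2,\ \chi_3\chi_1,\ 0),\qquad C_d\chi=\chi_1b,\\
 \chi^*(t)=(\cos\omega t,\ \sin\omega t,\ \omega).
\end{gather*}
Let $\varphi_t$ be the flow of $\sigma$, and let $\mathcal A(\chi)=\partial\sigma(\chi)$. For $\mu>0$ define
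\[
 Y(t,\chi)=C_d\,\partial_\chi\varphi_{-t}(\chi),\quad
 Q(\chi)=\int_0^\infty e^{-\mu t}Y^\trans Y\,dt .
\]
For a linear family, $Y=C_de^{-A_dt}$ grows at most polynomially, and $Q$ is constant and positive definite by observability. For the tone, $Y$ is $b$ times the row
\[
 [\,\cos\chi_3t\quad\sin\chi_3t\quad t(\chi_2\cos\chi_3t-\chi_1\sin\chi_3t)\,].
\]
These three functions are linearly independent near the nominal orbit, so $Q$ is smooth and positive definite there.

For a solution $\eta$ of $\dot\eta=\mathcal A(\chi(t))\eta$,
\[
 \eta(t)^\trans Q(\chi(t))\eta(t)=\int_{-\infty}^te^{-\mu(t-s)}\|C_d\eta(s)\|^2ds .
\]
Differentiation gives
\begin{equation}\label{eq:gram}
 \dot Q+\mathcal A^\trans Q+Q\mathcal A=C_d^\trans C_d-\mu Q .
\end{equation}
Let $L=Q^{-1}C_d^\trans$. For the tone, $L$ is cut off smoothly outside a neighborhood of the nominal orbit.

Choose $W(X):\g\to\g$ such that
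\begin{equation}\label{eq:W}
 \langle a,W(X)\Ad_Xa\rangle\ge\|a\|^2,\qquad a\in\range C_d .
\end{equation}
For Theorem~\ref{thm:direction}, take the constant map $Wa=\ell(a)b$, with $\ell$ from Lemma~\ref{lem:mask}. For Theorem~\ref{thm:gain}, take $W=\Ad_X^{-1}$. Put $\Lambda(\chi,X)=L(\chi)W(X)$, and let $\Lambda'(\chi,X,v)$ be its derivative along $\dot\chi=\sigma(\chi)$, $\dot X=Xv$. The filter is
\begin{align*}
 u&=\Ad_{\hat X}C_d(z+\Lambda e)+e,\\
 F&=\sigma(z)+\big(\mathcal A(z)\Lambda+\Lambda-\Lambda'\big)e,
\end{align*}
where $\Lambda$ is evaluated at $(z,\hat X)$ and $\Lambda'$ at $(z,\hat X,v_y-C_dz)$. It has the locked state $z^*=\chi^*$.

For each true disturbance with $\theta(0)$ small, $(\hat X,z)=(X,\chi)$ is a solution. Let $\tilde\chi=\chi-z$ and $\eta=\tilde\chi-\Lambda(\chi,X)x$. Linearization about this solution gives
\[
 \dot x=-x+\Ad_XC_d\eta,\qquad
 \dot{\tilde\chi}=\mathcal A\tilde\chi-(\mathcal A\Lambda+\Lambda-\dot\Lambda)x ,
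\]
and hence $\dot\eta=(\mathcal A-LW\Ad_XC_d)\eta$. By \eqref{eq:gram} and \eqref{eq:W}, the function $V=\eta^\trans Q\eta$ satisfies
\[
 \dot V=-\mu V+\|C_d\eta\|^2-2\langle C_d\eta,W\Ad_XC_d\eta\rangle\le-\mu V .
\]
The linearization is thus uniformly exponentially stable along every bounded motion.

For a linear family, the nonlinear equations for $(x,\tilde\chi)$ do not involve $\chi$, since $v_y-C_dz=v+C_d\tilde\chi$. For the tone, $\chi$ stays in a compact neighborhood of the nominal orbit. In both cases the stability constants and the quadratic remainder are uniform in $t$ and in small $\theta(0)$. Lyapunov's indirect method \cite[Theorem 4.13]{khalil} gives exponential rejection, because the initial value of $(x,\tilde\chi)$ is $O(r)$.

When $W$ is constant, $\Lambda'$ does not depend on the velocity, so the gain is fixed. This completes the proof of Theorem~\ref{thm:direction}.

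When $W=\Ad_X^{-1}$, one has $\dot W=-\ad_v\Ad_X^{-1}$. The only nonzero block of $K(t,X,v_y)-K(t,X,0)$ is then
\[
 L(\chi^*(t))\,\ad_{v_y}\Ad_X^{-1}.
\]
Under the hypotheses of Theorem~\ref{thm:gain}, for a unit vector $\eta$ and $\chi$ on the nominal orbit, $Y(\cdot,\chi)\eta$ is a nonzero sum of polynomials times imaginary exponentials. It is not square integrable, so $\eta^\trans Q(\chi)\eta$ increases to infinity as $\mu\downarrow0$. By monotonicity and compactness, the divergence is uniform in $\eta$ and $\chi$. Hence $L(\chi^*(t))\to0$ uniformly in $t$, and a small $\mu$ gives the bound in Theorem~\ref{thm:gain}. $\Box$

\section{Construction for Theorem \ref{thm:linear}}\label{app:chain}

Assume item (ii), and define $\Theta_k$ by \eqref{eq:Theta}. Then $\Theta_0=\R^q$ and $\Theta_m=0$. Choose complements of $\g_{k+1}$ in $\g_k$ and of $\Theta_{k+1}$ in $\Theta_k$. The maps $\Ad_X$, $A_d$, and $C_d$ become block triangular, with diagonal blocks $R_k(X)$, $A_k$, and $C_k$. Each $R_k(X)$ is invertible. Each pair $(A_k,C_k)$ is observable, by the definition of $\Theta_{k+1}$.

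Use the fixed-gain filter
\[
 u=\Ad_{\hat X}C_dz+He,\qquad F=A_dz+L(\hat X)e,
\]
with $z^*=0$ and block diagonal $H$ and $L$. With $\tilde\theta=\theta-z$, the linearized error system is block triangular, and its diagonal subsystems are
\begin{equation}\label{eq:block}
\begin{aligned}
 \dot x_k&=R_k(X)C_k\tilde\theta_k-H_kx_k,\\
 \dot{\tilde\theta}_k&=A_k\tilde\theta_k-L_k(X)x_k .
\end{aligned}
\end{equation}

If $[\g,\g_k]\subset\g_{k+1}$, then $R_k=\mathbf 1$. Without the injection terms, \eqref{eq:block} is time invariant and observable from $x_k$. Constant $H_k$ and $L_k$ therefore make it exponentially stable.

Otherwise every signal $C_ke^{A_kt}\theta$ is bounded, and observability makes $e^{A_kt}$ bounded for $t\geq0$. Since $A_k$ has no eigenvalue with negative real part, it is skew-symmetric in a suitable basis. Following \cite{zf}, take $H_k=\mathbf 1$ and $L_k=C_k^\trans R_k^\trans$. Then $V=\|x_k\|^2+\|\tilde\theta_k\|^2$ satisfies $\dot V=-2\|x_k\|^2$.

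Along a bounded motion there is $\gamma<1$ such that $V(t+1)\le\gamma V(t)$ for all solutions and all $t$. If not, there are solutions and times $t_l$ with $V(t_l)=1$ and $\int_{t_l}^{t_l+1}\|x_k\|^2dt\to0$. On these intervals the solutions and the matrices $R_k(X(t))$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence of their translates converges on $[0,1]$ to a solution with $V=1$ and $x_k\equiv0$, and with an invertible limiting coefficient $R_k$. For this limit, \eqref{eq:block} gives $\dot{\tilde\theta}_k=A_k\tilde\theta_k$ and $C_k\tilde\theta_k\equiv0$. Observability gives $\tilde\theta_k=0$, contrary to $V=1$.

Every diagonal subsystem is thus uniformly exponentially stable. The off-diagonal coefficients are bounded, so the same holds for the triangular system. The nonlinear error equations do not involve $\theta$ except through $\tilde\theta$, and their remainder is quadratic uniformly in $t$. Lyapunov's indirect method gives item (iii). $\Box$

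\end{document}
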